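\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\ow}{\triangleleft}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Oracle Approximability of Skew Bisubmodular Functions with Unary Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Skew bisubmodular functions on $\{-\al,0,1\}^n$ can be minimised in polynomial time from an oracle. We determine what remains of this when the label $0$ is forbidden or, more generally, when unary costs are added. All functions are non-negative and $\al\in(0,1]$ is a fixed rational. We show that the best approximation ratio in randomised polynomial time is $\Theta(\sqrt{n/\log n})$. For $\al<1$, this is due to the oracle. Sums of functions given by tables, of any arities, admit ratio $O(1/(1-\al))$, which is optimal up to a constant factor under the Unique Games Conjecture. For $\al<1$ and with $0$ forbidden, the best ratio for sums of functions of arity at most $k$ given by oracles is $\Theta(1+\sqrt{k/\log n})$.
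\end{abstract}

\section{Introduction}

{\em Skew bisubmodular} functions were found by Huber, Krokhin and Powell \cite{HKP} in their classification of {\em valued constraint satisfaction problems} (VCSPs) with three labels. In a VCSP the objective is a sum of functions given by tables. Huber and Krokhin \cite{HK} showed that a value oracle is already enough for exact minimisation. They place the labels at $-\al$, $0$ and $1$ and extend the function to a convex function on the cube $[-\al,1]^n$. Combinatorial algorithms were given later in \cite{FT}, and approximate maximisation is studied in \cite{ITY}.

The result of \cite{HK} allows any additional unary costs that are convex on $\{-\al,0,1\}$. It does not allow us to penalise the middle label, and so it says nothing about the minimum over the {\em vertices} of the cube. That minimum is often the one of interest. When a bisubmodular function is used as a relaxation, as in \cite{IWY,Kolmogorov}, the vertices are the solutions of the original problem and $0$ means ``undecided''. For every $\al$, minimisation over the vertices also contains vertex cover with a monotone submodular cost, whose optimal ratio in the oracle model is $2$ \cite{GKTW,IN}. For $\al<1$ we know of no stronger lower bound in the literature.

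In this paper we construct a skew bisubmodular function with a cheap vertex that cannot be found from an oracle, and we give algorithms which show that the resulting lower bounds are tight. We also show that, for $\al<1$, the corresponding VCSP has a constant ratio that does not depend on the arities. So the two models agree for exact minimisation, but differ by a factor of order $\sqrt{n/\log n}$ as soon as unary costs are allowed.

The closest earlier work is that of Svitkina and Fleischer \cite{SF}, who obtained the threshold $\sqrt{n/\log n}$ for several submodular problems, such as sparsest cut and load balancing. We use two of their ideas: hiding a random set from the oracle (see also \cite{GHIM}), and minimising after subtracting a random linear function. Constant ratios for VCSPs through the basic linear programme are studied in general in \cite{DKM}. Further borrowed ideas are credited where they are used.

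\subsection{Notation and Definitions}

Let $\al\in(0,1]$ be a fixed rational, $D:=\{-\al,0,1\}$ and $[n]:=\{1,\dots,n\}$. The elements of $\{-\al,1\}^n$ are called {\em vertices}. For $\vv x\in D^n$ let $\supp\vv x:=\{i \mid x_i\ne0\}$ and $|\vv x|:=|\supp\vv x|$. We write $\vv x\preceq\vv y$ if $x_i\in\{0,y_i\}$ for all $i$.

The operations $\wedge_0$, $\vee_0$ and $\vee_1$ act component-wise. On two $\preceq$-comparable labels, $\wedge_0$ returns the smaller one and the other two operations return the larger one. On the pair $\{-\al,1\}$, the operations $\wedge_0$ and $\vee_0$ return $0$, and $\vee_1$ returns $1$.

\begin{definition}[\cite{HKP}]
A function $f:D^n\to\RR$ is {\em $\al$-bisubmodular} if all $\vv a,\vv b\in D^n$ satisfy
\begin{equation}\label{eq:def}
f(\vv a\wedge_0\vv b)+\al f(\vv a\vee_0\vv b)+(1-\al)f(\vv a\vee_1\vv b)\le f(\vv a)+f(\vv b).
\end{equation}
\end{definition}

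This property is preserved by taking sums and by fixing variables. Affine functions satisfy \eqref{eq:def} with equality. A unary function $u$ is $\al$-bisubmodular exactly if
$$u(0)\le\bar u:=\frac{\al u(1)+u(-\al)}{1+\al}.$$

For $\vv m\in[-\al,1]^n$ and $\theta\in(0,1)$, let $\chi_\theta(\vv m)\in D^n$ have $i$-th component $1$ if $m_i>\theta$, $-\al$ if $m_i<-\al\theta$, and $0$ otherwise. These vectors form a chain with mean $\vv m$, so the {\em Lov\'asz extension} of \cite{HK} is
$$f^L(\vv m)=\int_0^1f(\chi_\theta(\vv m))\,d\theta.$$
We use the following results of \cite{HK} (Theorem 1, and Lemma 2 with its proof). An $\al$-bisubmodular function given by an oracle can be minimised in polynomial time. A function $f$ is $\al$-bisubmodular if and only if $f^L$ is convex, and in that case every random vector $\vv x$ in $D^n$ satisfies
\begin{equation}\label{eq:jensen}
f^L(\EE\,\vv x)\le\EE f(\vv x).
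\end{equation}

\begin{definition}
Let $f:D^n\to\RR$ be non-negative and $\al$-bisubmodular. The {\em vertex problem} is to minimise $f$ over $\{-\al,1\}^n$. The {\em unary cost problem} is to minimise $f(\vv x)+\sum_iu_i(x_i)$ over $D^n$, for given non-negative functions $u_1,\dots,u_n$.
\end{definition}

An algorithm has {\em ratio} $r$ if, on every instance and with probability at least $2/3$, it returns a feasible point whose value is at most $r$ times the minimum. We scale all values to be integers in $[0,M]$. ``Polynomial'' means polynomial in $n$, $\log M$ and the size of the explicit part of the input. The vertex problem reduces to the unary cost problem with the same ratio: charge $M+1$ for each label $0$, and return the better of the output and $(1,\dots,1)$.

\subsection{Results}

\begin{theorem}\label{thm:main}
Let $f$ be given by an oracle.
\begin{enumerate}
\item[(a)] For $r\ge1$, every algorithm of ratio $r$ for the vertex problem makes at least $\frac23e^{n/(200r^2)}-3$ queries in the worst case.
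\item[(b)] For $1\le t\le n$, the unary cost problem has an algorithm of ratio $22\sqrt{n/t}$ whose running time is $e^{O(t)}$ times a polynomial.
\end{enumerate}
In particular, for both problems the best ratio in polynomial time is $\Theta(\sqrt{n/\log n})$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:hidden} below with $\eps:=1/\lceil4r\rceil\ge1/(5r)$. A vertex of value $n$ is not an acceptable output, since $r\cdot3\eps n<n$. An algorithm of ratio $r$ with $Q$ queries therefore has $(Q+3)e^{-\eps^2n/8}\ge2/3$, which gives (a). For $r\le n$, the functions used have $M=n^{O(1)}$ after scaling. Part (b) is Proposition~\ref{prop:oracle}.
\end{proof}

If all unary costs are multiples of one function $u$, we obtain the exact threshold: one cannot do better than to replace $u$ by its convex closure. The case $u(0)\le\bar u$ is solved exactly by \cite{HK}, and the case $u(0)>\bar u=0$ contains the vertex problem.

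\begin{theorem}\label{thm:unary}
Fix a non-negative rational-valued $u$ with $u(0)>\bar u>0$. Consider the unary cost problem in which $f$ is given by an oracle and every $u_i$ is a non-negative multiple of $u$. Ratio $u(0)/\bar u$ can be achieved in polynomial time, and every smaller constant ratio requires $e^{\Omega(n)}$ queries.
\end{theorem}
\begin{proof}
Lowering $u(0)$ to $\bar u$ makes the objective $\al$-bisubmodular and changes its values by a factor of at most $u(0)/\bar u$. This gives the algorithm.

For the lower bound, take the objective $u(0)f(\vv x)+\sum_iu(x_i)$ with $f$ and $\vv s$ from Lemma~\ref{lem:hidden}. Its value is at least $nu(0)$ wherever $f(\vv x)=|\vv x|$. Its value at $\vv s$ is at most $n(\bar u+3\eps u(0)+2\eps u(1))$. It remains to take $\eps$ to be a small rational constant.
\end{proof}

Our last result concerns sums $f(\vv x)=\sum_jf_j(\vv x|_{S_j})$, where the sets $S_j\subseteq[n]$ are given and each $f_j$ is non-negative and $\al$-bisubmodular.

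\begin{theorem}\label{thm:sums}
There is an absolute constant $C$ such that the following holds for such sums whenever $\al<1$.
\begin{enumerate}
\item[(a)] If the $f_j$ are given by tables, of any arities, then the unary cost problem has a deterministic polynomial-time algorithm of ratio $C/(1-\al)$.
\item[(b)] Under the Unique Games Conjecture, every constant ratio below $2/(1-\al)$ is NP-hard to achieve, even for the vertex problem with binary $f_j$.
\item[(c)] If the $f_j$ are given by oracles and $|S_j|\le k\le n$, then for $1\le t\le k$ the vertex problem has an algorithm of ratio $C\al^{-2}(1-\al)^{-2}\sqrt{k/t}$ whose running time is $e^{O(t)}$ times a polynomial. The best ratio in polynomial time is $\Theta(1+\sqrt{k/\log n})$, with constants depending on $\al$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Propositions~\ref{prop:tables}, \ref{prop:ugc} and~\ref{prop:arity}. For the last sentence, take $t=\min\{k,\log n\}$ in the algorithm, and apply Theorem~\ref{thm:main}(a) to a single term of arity $k$.
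\end{proof}

\section{A Skew Bisubmodular Function with a Hidden Vertex}

The minimum of two submodular functions is submodular if their difference is monotone \cite{Lovasz}. We start with a skew version of this observation.

\begin{lemma}\label{lem:min}
Let $\ell$ be an affine function whose linear coefficients lie in $[-1/\al,1]$. Then $f(\vv x):=\min\{|\vv x|,\ell(\vv x)\}$ is $\al$-bisubmodular.
\end{lemma}
\begin{proof}
Both $|\cdot|$ and $\ell$ satisfy \eqref{eq:def}. Hence so does $f$ for every pair $\vv a,\vv b$ at which the same function attains the minimum.

Otherwise we may assume that $f(\vv a)=|\vv a|$ and $f(\vv b)=\ell(\vv b)$. Put $\vv c:=\vv a\wedge_0\vv b\preceq\vv a$. The condition on the coefficients says that $|\cdot|-\ell$ is non-decreasing with respect to $\preceq$. So the left-hand side of \eqref{eq:def} is at most
\begin{align*}
|\vv c|+\al\ell(\vv a\vee_0\vv b)+(1-\al)\ell(\vv a\vee_1\vv b)
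&=|\vv c|-\ell(\vv c)+\ell(\vv a)+\ell(\vv b)\\
&\le|\vv a|+\ell(\vv b).\qedhere
\end{align*}
\end{proof}

We will choose $\ell$ at random, so that it is small at one vertex but is likely to be at least $n$ at any given point. The hidden vertex has slightly more labels $1$ than a vertex with mean $0$ would have. This bias makes the bound independent of $\al$.

\begin{lemma}\label{lem:hidden}
Let $0<\eps\le1/2$, and consider a randomised algorithm that makes at most $Q$ queries and returns a point $\vv x\in D^n$. Suppose that $\delta:=(Q+3)e^{-\eps^2n/8}<1$. Then there are a non-negative $\al$-bisubmodular function $f$ and a vertex $\vv s$ such that
\begin{enumerate}
\item[(i)] $f(\vv s)\le3\eps n$,
\item[(ii)] $\vv s$ has at most $\frac{n}{1+\al}$ labels $-\al$ and at most $\frac{(\al+2\eps)n}{1+\al}$ labels $1$, and
\item[(iii)] on input $f$, the output satisfies $f(\vv x)=|\vv x|$ with probability at least $1-\delta$.
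\end{enumerate}
\end{lemma}
\begin{proof}
{\bf Construction:} Let $\beta:=\al+\eps/2$. Independently for each $i$, let
$$(s_i,w_i):=\begin{cases}(1,\,1/\beta)&\mbox{with probability }(\al+\eps)/(1+\al),\\(-\al,\,-1)&\mbox{with probability }(1-\eps)/(1+\al).\end{cases}$$
Define
$$\ell(\vv x):=(1+\eps)n+\sum_{i=1}^nw_i(1-x_i),\qquad f(\vv x):=\min\{|\vv x|,\ell(\vv x)\}.$$
By Lemma~\ref{lem:min}, $f$ is $\al$-bisubmodular.

Let $b$ be the number of labels $-\al$ in $\vv s$, and call $\vv s$ {\em good} if
$$(1-2\eps)n\le(1+\al)b\le n.$$
The middle term has mean $(1-\eps)n$. By Hoeffding's inequality, $\vv s$ is good except with probability at most $2e^{-\eps^2n/2}$. The function $\ell$ attains its minimum over $D^n$ at $\vv s$, where its value is $(1+\eps)n-(1+\al)b$. For good $\vv s$ this lies in $[\eps n,3\eps n]$, so $f$ is non-negative and (i) and (ii) hold.

{\bf A single query:} We have
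$$(1+\al)\,\EE w_i=\frac{\eps}{2\beta}+\eps,\qquad(1+\al)\,\EE w_i^2=\frac{\al+\eps}{\beta^2}+1-\eps\le\frac2\beta+1,$$
and thus $\EE w_i^2\le(4/\eps)\,\EE w_i$. Since $e^{-y}\le1-y+y^2$ for $y\ge-1$, it follows that $\EE e^{-\gamma w_i}\le1$ for all $\gamma\in[0,\eps/4]$.

Fix $\vv x\in D^n$. As $0\le1-x_i\le2$, the variable $\exp(-\frac\eps8\sum_iw_i(1-x_i))$ has mean at most $1$. Markov's inequality now yields
\begin{equation}\label{eq:query}
\Pr[f(\vv x)\ne|\vv x|]\le\Pr\Big[\sum_iw_i(1-x_i)<-\eps n\Big]\le e^{-\eps^2n/8}.
\end{equation}

{\bf The algorithm:} Fix its random choices and run it on the function $|\cdot|$. The queries and the output are at most $Q+1$ points which do not depend on $\vv s$. If $f$ agrees with $|\cdot|$ on all of them, then the run on $f$ is the same. By \eqref{eq:query}, with probability at least $1-\delta$ this happens and $\vv s$ is good. Averaging over the random choices of the algorithm, we obtain a good $\vv s$ for which (iii) holds.
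\end{proof}

\section{Rounding the Lov\'asz Extension}

Our algorithms find cheap points with partial support and then combine them. Write $\vv a\ow\vv b:=(\vv a\vee_0\vv b)\vee_0\vv b$. This vector agrees with $\vv b$ on $\supp\vv b$ and with $\vv a$ elsewhere. Both $\vv a\ow\vv b$ and $\vv a\vee_1\vv b$ have support $\supp\vv a\cup\supp\vv b$. We call the one with the smaller value of $f$ the {\em merge} of $\vv b$ into $\vv a$.

\begin{lemma}\label{lem:tools}
Let $f$ be non-negative and $\al$-bisubmodular.
\begin{enumerate}
\item[(i)] The merge of $\vv b$ into $\vv a$ has value at most $f(\vv a)+2f(\vv b)$.
\item[(ii)] $\al f(\vv a\ow\vv b)\le f(\vv a)+2f(\vv b)$ and $(1-\al)f(\vv a\vee_1\vv b)\le f(\vv a)+f(\vv b)$.
\item[(iii)] Given $\vv m\in[-\al,1]^n$ and $\gamma\in(0,1]$, one can find with $n+1$ queries a point $\vv x$ with $f(\vv x)\le f^L(\vv m)/\gamma$ such that $x_i=1$ whenever $m_i\ge\gamma$, and $x_i=-\al$ whenever $m_i\le-\al\gamma$.
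\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:def} and non-negativity,
$$\al f(\vv a\vee_0\vv b)+(1-\al)f(\vv a\vee_1\vv b)\le f(\vv a)+f(\vv b).$$
In particular, one of the two joins has value at most $f(\vv a)+f(\vv b)$. The vectors $\vv a\vee_0\vv b$ and $\vv b$ have opposite signs in no component, so $\vee_0$ and $\vee_1$ agree on them, and \eqref{eq:def} gives $f(\vv a\ow\vv b)\le f(\vv a\vee_0\vv b)+f(\vv b)$. Parts (i) and (ii) follow. For (iii), take the best of the vectors $\chi_\theta(\vv m)$ with $0<\theta<\gamma$.
\end{proof}

A non-negative unary function that vanishes at $0$ is $\al$-bisubmodular. In the unary cost problem we can therefore move the costs of the non-zero labels into $f$. From now on the objective is
$$F(\vv x)=f(\vv x)+\sum_{i:\,x_i=0}c_i,\qquad c_i\ge0,$$
and $\vv s$ denotes an optimal solution.

\subsection{A Single Oracle}

We need a linear function which gives a reward of at most $1$ per component and has a fair chance of being large at $\vv s$. Note that every $\vv g\in[-1/\al,1]^m$ satisfies $\vv g\cdot\vv y\le|\vv y|$ for all $\vv y\in D^m$.

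\begin{lemma}\label{lem:tilt}
Let $t\ge1$, $m\ge144t$, $\Delta:=\sqrt{mt}$ and $\beta:=\max\{\al,12\Delta/m\}$. Let the components of $\vv g\in\RR^m$ be independent, equal to $-1/\al$ with probability $q:=\beta/2$ and to $0$ otherwise. If $\vv y\in D^m$ has at most $\Delta$ labels $0$, then
$$\sum_iy_i\ge\Delta\qquad\mbox{or}\qquad\Pr[\vv g\cdot\vv y\ge\Delta]\ge e^{-288t}/m.$$
\end{lemma}
\begin{proof}
Note that $\Delta\le m/12$ and $\beta\le1$. Let $\vv y$ have $a$ labels $1$ and $b$ labels $-\al$, and assume that $a<\al b+\Delta$. Then $a\le2\beta m$. Since $a+b\ge m-\Delta$, we also have $b\ge(m-2\Delta)/2\ge5m/12$.

Let $P$ be the distribution of $\vv g$. Let $P'$ be obtained from $P$ by replacing $q$ with $q':=q-6\Delta/m\ge0$ in the components where $y_i=1$. Either $q'=0$ or $\beta=\al$, so in both cases $q'/\al\le1/2$. The mean of $\vv g\cdot\vv y$ under $P'$ is therefore
$$qb-\frac{q'a}{\al}\ge(q-q')b-\frac\Delta2\ge2\Delta.$$
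As $\vv g\cdot\vv y\le m$, the event $E:=\{\vv g\cdot\vv y\ge\Delta\}$ has $P'(E)\ge\Delta/m\ge m^{-1/2}$. By the Cauchy--Schwarz inequality,
$$P'(E)^2\le P(E)\sum_{\vv g}\frac{P'(\vv g)^2}{P(\vv g)}=P(E)\left(1+\frac{(q-q')^2}{q(1-q)}\right)^{a}.$$
The last factor is at most $\exp(2\beta m\cdot\frac{36t}{m}\cdot\frac4\beta)=e^{288t}$.
\end{proof}

\begin{proposition}\label{prop:oracle}
For $1\le t\le n$, the unary cost problem with $f$ given by an oracle has an algorithm of ratio $22\sqrt{n/t}$ whose running time is $e^{O(t)}$ times a polynomial.
\end{proposition}
\begin{proof}
Suppose first that we know a number $\Lambda>0$ with $F(\vv s)\le\Lambda$, and put $\pi_m:=\Lambda/\sqrt{mt}$.

{\bf Algorithm:} Start with a minimiser $\vv x$ of $f$ and with $U:=[n]$. Writing $m:=|U|$, repeatedly perform the first of the following steps that applies.
\begin{enumerate}
\item If $m<144t$, find $\vv y$ minimising $f(\vv y)+\sum_{i\in U:\,y_i=0}c_i$, by minimising $f$ for each of the $3^m$ labellings of $U$. Merge $\vv y$ into $\vv x$ and stop.
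\item If some $i\in U$ has $c_i\le\pi_m$, remove $i$ from $U$.
\item Try $\vv g=(1,\dots,1)\in\RR^U$ and $\lceil3n^2e^{288t}\rceil$ independent vectors $\vv g\in\RR^U$ from Lemma~\ref{lem:tilt}. For each of them, minimise the $\al$-bisubmodular function $f(\vv y)-2\pi_m\,\vv g\cdot\vv y|_U$. If some $\vv y$ gives a negative value, merge one such $\vv y$ into $\vv x$ and remove $\supp\vv y$ from $U$. Otherwise give up.
\end{enumerate}

{\bf Success:} In Step 3, every $i\in U$ has $c_i>\pi_m$, so $\vv s$ has at most $\Delta=\sqrt{mt}$ labels $0$ in $U$. By Lemma~\ref{lem:tilt}, except with probability $e^{-3n}$, one of the vectors tried has $\vv g\cdot\vv s|_U\ge\Delta$. For this vector the value at $\vv s$ is at most $\Lambda-2\Lambda<0$. Any $\vv y$ with a negative value satisfies
$$0\le f(\vv y)<2\pi_m|U\cap\supp\vv y|,$$
so $U$ shrinks. Hence the algorithm gives up with probability at most $ne^{-3n}<1/3$.

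{\bf Cost:} Initially $f(\vv x)\le\Lambda$. The support of $\vv x$ only grows, so an index removed in Step 3 never contributes its $c_i$. By Lemma~\ref{lem:tools}(i), Steps 2 and 3 contribute at most $4\pi_m$ to the final value of $F$ for each index removed, and Step 1 contributes at most $2\Lambda$. Since $\pi_m$ increases as $m$ decreases, the output satisfies
$$F(\vv x)\le3\Lambda+4\sum_{m=1}^n\pi_m\le11\Lambda\sqrt{n/t}.$$

Finally, run the algorithm for all powers of two $\Lambda$ between $1/(24n)$ and $2(n+1)M$, and return the best output. If $F(\vv s)\ge1$, some $\Lambda$ lies in $[F(\vv s),2F(\vv s)]$. If $F(\vv s)=0$, the smallest $\Lambda$ gives an integer value below $1$.
\end{proof}

\subsection{Sums Given by Tables}

For the rest of the paper let $\al<1$. The Lov\'asz extension cannot tell the label $0$ from a random non-zero label with mean $0$. The operation $\vee_1$, which now has positive weight in \eqref{eq:def}, can. Put $\tau:=\frac{3\al}{4(1+\al)}$.

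\begin{lemma}\label{lem:drift}
Let $X,X'$ be independent and identically distributed in $D$, with $p:=\Pr[X=1]$ and $z:=\Pr[X=0]$. If $p\ge\tau$, then $\EE[X\vee_1X']\ge\al/5$. If $p<\tau$, then $\EE X\le-\al(1/4-z)$.
\end{lemma}
\begin{proof}
In the first case,
$$\EE[X\vee_1X']\ge1-(1+\al)(1-\tau)^2=\frac\al2-\frac{9\al^2}{16(1+\al)}\ge\frac{7\al}{32}.$$
In the second case, use $\EE X=(1+\al)p-\al(1-z)$.
\end{proof}

To avoid a loss of $1/\al$ for small $\al$, we iterate all three operations. Describe a distribution on $D$ by the probabilities $(p,q)$ of the labels $1$ and $-\al$. Applying an operation to two independent samples turns $(p,q)$ into
\begin{align*}
\wedge_0:&\quad(p^2,\ q^2),\\
\vee_0:&\quad(2p-p^2-2pq,\ 2q-q^2-2pq),\\
\vee_1:&\quad(2p-p^2,\ 2q-q^2-2pq).
\end{align*}
A {\em random step} applies one of these three maps, chosen with probabilities $\frac12$, $\frac\al2$ and $\frac{1-\al}2$ respectively. The next proof is modelled on Ar{\i}kan's martingale argument for channel polarisation \cite{Arikan}.

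\begin{lemma}\label{lem:polar}
There is a number $T$, depending only on $\al$, such that with probability at least $1/5$ a sequence of $T$ independent random steps sends every distribution with $p\le1/64$ and $q\ge3/4$ to a distribution with mean at most $-\al/4$.
\end{lemma}
\begin{proof}
All three operations are monotone in the numerical order $-\al<0<1$, so the three maps preserve stochastic dominance. It therefore suffices to follow the trajectory $(p_h,q_h)_{h\ge0}$ of $(p_0,q_0)=(1/64,3/4)$.

A random step from $(p,q)$ to $(p',q')$ has $\EE p'=p-\al pq$ and $\EE q'=q-pq$. So $p_h$ and $q_h$ are bounded supermartingales and converge almost surely. The first map is almost surely applied infinitely often, so both limits lie in $\{0,1\}$.

If $p\le1/16$, then $\EE\sqrt{p'}\le\frac12(p+\sqrt{2p})\le\frac78\sqrt p$, and thus
$$\EE\big[q'-4\sqrt{p'}\,\big]\ge q-p-\tfrac72\sqrt p\ge q-4\sqrt p.$$
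If $p>1/16$, then $q-4\sqrt p<0$. Hence $W_h:=\max\{0,q_h-4\sqrt{p_h}\}$ is a bounded submartingale with $W_0=1/4$. Its limit is $1$ if $(p_h,q_h)\to(0,1)$ and $0$ otherwise. So the mean $p_h-\al q_h$ tends to $-\al$ with probability at least $1/4$, and every large enough $T$ will do.
\end{proof}

\begin{proposition}\label{prop:tables}
For $\al<1$ and sums given by tables, the unary cost problem has a deterministic polynomial-time algorithm of ratio $1296/(1-\al)$.
\end{proposition}
\begin{proof}
{\bf Relaxation:} For a tuple $\mu=(\mu_1,\dots,\mu_n)$ of distributions on $D$, let
$$L(\mu):=\sum_j\min_{\la_j}\ \EE_{\la_j}f_j,$$
where $\la_j$ ranges over the distributions on $D^{S_j}$ whose $i$-th marginal is $\mu_i$ for all $i\in S_j$. Write $\mu_i=(p_i,q_i)$ and $z_i=1-p_i-q_i$. By linear programming we find $\mu$ minimising $L(\mu)+\sum_ic_iz_i$. The minimum is at most $F(\vv s)$. Put $L:=L(\mu)$ and $U:=\{i\mid z_i\le1/8\}$. We will find a cheap point whose support contains $U$. Its labels $0$ then cost at most $8\sum_ic_iz_i$.

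For any tuple $\nu$, let $\vv m(\nu)$ be its vector of means. Let $\nu^\wedge$, $\nu^0$ and $\nu^1$ be its component-wise images under the three maps. Applying \eqref{eq:jensen} to each term gives
\begin{equation}\label{eq:mean}
f^L(\vv m(\nu))\le L(\nu).
\end{equation}
Applying \eqref{eq:def} to two independent samples from each optimal $\la_j$ gives
\begin{equation}\label{eq:step}
\tfrac12L(\nu^\wedge)+\tfrac\al2L(\nu^0)+\tfrac{1-\al}2L(\nu^1)\le L(\nu).
\end{equation}
The points $\vv a$ and $\vv b$ below are all obtained from \eqref{eq:mean} and Lemma~\ref{lem:tools}(iii).

{\bf The case $\al\ge1/128$:} By \eqref{eq:step}, $L(\mu^1)\le2L/(1-\al)$. From $\vv m(\mu^1)$ and $\gamma=\al/5$ we get $\vv a$ with $f(\vv a)\le10L/(\al(1-\al))$. From $\vv m(\mu)$ and $\gamma=1/8$ we get $\vv b$ with $f(\vv b)\le8L$. By Lemma~\ref{lem:drift}, every $i\in U$ has $a_i=1$ or $b_i=-\al$.

{\bf The case $\al<1/128$:} From $\vv m(\mu)$ and $\gamma=1/128$ we get $\vv a$ with $f(\vv a)\le128L$ and with $a_i=1$ whenever $p_i\ge1/64$. Every other $i\in U$ has $p_i\le1/64$ and $q_i\ge3/4$.

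Apply one sequence of $T$ random steps to all components of $\mu$. By \eqref{eq:step}, the resulting tuple $\nu$ has $\EE L(\nu)\le L$. So some sequence has both the property in Lemma~\ref{lem:polar} and $L(\nu)\le5L$. As $T$ is a constant, we can try all sequences. From $\vv m(\nu)$ and $\gamma=1/4$ we get $\vv b$ with $f(\vv b)\le20L$ and with $b_i=-\al$ for all the remaining $i\in U$.

In both cases, the support of the merge of $\vv b$ into $\vv a$ contains $U$. By Lemma~\ref{lem:tools}(i), its value under $f$ is at most $1296L/(1-\al)$.
\end{proof}

For the lower bound we use the following theorem of Khot and Regev \cite{KR}. Under the Unique Games Conjecture, for every $\eps>0$ it is NP-hard to distinguish graphs on $[n]$ that have an independent set of size at least $(1/2-\eps)n$ from those in which all independent sets have size at most $\eps n$.

\begin{proposition}\label{prop:ugc}
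Let $\al<1$. Under the Unique Games Conjecture, it is NP-hard to approximate the vertex problem for sums of non-negative binary $\al$-bisubmodular functions within any constant below $2/(1-\al)$.
\end{proposition}
\begin{proof}
Let $\psi(a,b):=\frac1\al\max\{0,\,-a-\al b,\,-\al a-b\}$. This is a convex function on $\RR^2$, whose linear pieces are bounded by the rays through $(-\al,1)$, $(1,-\al)$ and $(-\al,-\al)$. It is thus linear on the convex hull of every chain in $D^2$. So on $[-\al,1]^2$ it is the Lov\'asz extension of its restriction to $D^2$, and this restriction is $\al$-bisubmodular. Its non-zero values on $D^2$ are $\psi(-\al,-\al)=1+\al$ and $\psi(-\al,0)=\psi(0,-\al)=1$. Hence $a+b+\psi(a,b)$ is non-negative on $D^2$ and $\al$-bisubmodular as well.

Given a graph $([n],E)$, find a maximal matching $H$. If more than $\eps n$ nodes are unmatched, they form an independent set and we know which case holds. Otherwise let
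$$f(\vv x):=\sum_{ij\in H}\big(x_i+x_j+\psi(x_i,x_j)\big)+n\sum_{ij\in E}\psi(x_i,x_j).$$
Let $\vv x$ be a vertex and $I:=\{i\mid x_i=-\al\}$. If $I$ is not independent, then $f(\vv x)\ge n$. If it is, then $f(\vv x)=2|H|-(1+\al)|I'|$, where $I'$ is the set of matched nodes in $I$. So the minimum is at most $(\frac{1-\al}2+4\eps)n$ in the first case of \cite{KR}, and at least $(1-3\eps)n$ in the second. The quotient tends to $2/(1-\al)$ as $\eps\to0$.
\end{proof}

\subsection{Sums Given by Oracles}

The linear programme in Proposition~\ref{prop:tables} has $3^{|S_j|}$ variables for the term $f_j$. We replace it by a weaker programme, in which only a fraction $1/r$ of each distribution has to lie on vertices. We then use Proposition~\ref{prop:oracle} for separation in the dual, in the manner of Carr and Vempala \cite{CV}.

\begin{proposition}\label{prop:arity}
Let $\al<1$ and $1\le t\le k$, and put $r:=\lceil22\sqrt{k/t}\,\rceil$. For sums of functions of arity at most $k$ given by oracles, the vertex problem has an algorithm of ratio $84r\al^{-2}(1-\al)^{-2}$ whose running time is $e^{O(t)}$ times a polynomial.
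\end{proposition}
\begin{proof}
We may assume that every index lies in some $S_j$. Let $\vv s$ be an optimal vertex and $\eta:=1/r$.

{\bf Relaxation:} The variables are a vector $\vv m\in\RR^n$ and, for each $j$, the distribution of a random pair $(\vv v_j,\vv w_j)\in\{-\al,1\}^{S_j}\times D^{S_j}$. We minimise $L:=\sum_jL_j$, where
$$L_j:=\EE[\eta f_j(\vv v_j)+(1-\eta)f_j(\vv w_j)],$$
subject to $\EE[\eta\vv v_j+(1-\eta)\vv w_j]=\vv m|_{S_j}$ for all $j$.

The dual has variables $d_j\in\RR$ and $\vv g_j\in\RR^{S_j}$, where $\vv g_j$ is extended by zeros to $[n]$. Write $h_j(\vv x):=f_j(\vv x)-\vv g_j\cdot\vv x$. The dual maximises $\sum_jd_j$ subject to $\sum_j\vv g_j=0$ and
\begin{equation}\label{eq:dual}
d_j\le\eta h_j(\vv v)+(1-\eta)h_j(\vv w)\qquad\mbox{for all $j$ and all pairs }(\vv v,\vv w).
\end{equation}

Let $\Lambda>f(\vv s)$, and consider any point with $\sum_j\vv g_j=0$ and $\sum_jd_j\ge\Lambda$. For each $j$, compute a minimiser $\vv w$ of $h_j$. Then apply Proposition~\ref{prop:oracle} to the vertex problem for the non-negative function $h_j-h_j(\vv w)$, padded to arity $k$. By repetition, the error probability can be made exponentially small. We obtain a vertex $\vv v$ with
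$$\eta h_j(\vv v)+(1-\eta)h_j(\vv w)\le h_j(\vv s|_{S_j}).$$
The right-hand sides sum to $f(\vv s)<\Lambda$, so one of the pairs found violates \eqref{eq:dual}.

The ellipsoid method \cite{GLS} therefore produces polynomially many constraints \eqref{eq:dual} that already exclude dual values of $\Lambda$ or more. Restrict the primal to the corresponding pairs and the all-ones pairs, which make it feasible. By duality, solving it gives a solution with $L<\Lambda$.

{\bf Rounding:} Let $\gamma:=\al/(8r)$. Applying \eqref{eq:jensen} to each term gives $f^L(\vv m)\le L$. By Lemma~\ref{lem:tools}(iii) we find $\vv x$ with $f(\vv x)\le8rL/\al$ such that $x_i=0$ implies $m_i\ge-\gamma$. We return the vertex $\hat{\vv x}$ obtained from $\vv x$ by changing every $0$ to $1$.

To bound its value, fix $j$ and write $(\vv v,\vv w)$ for $(\vv v_j,\vv w_j)$. Then $\EE f_j(\vv v)\le rL_j$ and $\EE f_j(\vv w)\le2L_j$. For an independent copy $\vv v'$ of $\vv v$, Lemma~\ref{lem:tools}(ii) gives $\EE f_j(\vv v\vee_1\vv v')\le2rL_j/(1-\al)$. Apply Lemma~\ref{lem:tools}(iii) to $f_j$, once at $\EE[\vv v\vee_1\vv v']$ with parameter $\al/5$ and once at $\EE\,\vv w$ with parameter $\gamma$. By \eqref{eq:jensen}, this gives $\vv a,\vv b\in D^{S_j}$ with
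$$f_j(\vv a)\le\frac{10rL_j}{\al(1-\al)},\qquad f_j(\vv b)\le\frac{16rL_j}{\al}.$$

Let $i\in S_j$ have $x_i=0$. If $\Pr[v_i=1]\ge\tau$, then $a_i=1$ by Lemma~\ref{lem:drift}. Otherwise the same lemma gives $\EE v_i\le-\al/4$, so
$$(1-\eta)\,\EE w_i=m_i-\eta\,\EE v_i\ge-\gamma+2\gamma=\gamma,$$
and $b_i=1$. It follows that $\hat{\vv x}|_{S_j}=(\vv a\vee_1\vv b)\ow\vv x|_{S_j}$. Lemma~\ref{lem:tools}(ii) now yields
$$\al f_j(\hat{\vv x}|_{S_j})\le\frac{26rL_j}{\al(1-\al)^2}+2f_j(\vv x|_{S_j}).$$
Summing over $j$, we get $f(\hat{\vv x})\le R\Lambda$ with $R:=42r\al^{-2}(1-\al)^{-2}$.

Finally, try all powers of two $\Lambda$, from one below $1/R$ up to the first one above $f(1,\dots,1)$. Abandon a run if the separation step finds no violated constraint, and return the best output. If $f(\vv s)\ge1$, some $\Lambda$ lies in $(f(\vv s),2f(\vv s)]$. If $f(\vv s)=0$, the smallest $\Lambda$ gives the value $0$.
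\end{proof}

\end{document}
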